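# An Elementary Proof of Chentsov's Theorem on the Accuracy of Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of densities whose products with a weight $r$ are uniformly bounded above and away from zero. Suppose that its squared $n$-dimensional widths in $L_2(r)$ are at most $Bg(Cn)$ and its squared inner radii are at least $bg(cn)$, where $g\downarrow0$. Chentsov's theorem says that projection estimates then attain the best possible order of worst-case error. We prove the lower bound by comparing the volumes of two balls and applying the Cauchy–Schwarz inequality once. The same argument covers the mean-square error and every fixed quantile.

Chentsov ⁽¹⁾ found the order of the error of a projection estimate of a density (Theorems 1a and 1b below). His main result is that no other estimate has a better order on a class satisfying suitable boundedness and width conditions (Theorems 2a and 2b). The difficult part is Theorem 2b, for which he outlined an argument based on the Cramér–Rao inequality. This note proves all four statements in full, without information inequalities, differentiation in a parameter, or reduction to hypothesis testing. The device used for Theorem 2b is known in general form from the theory of Bayes risk ⁽²⁻⁴⁾. The contribution here is to show that its most elementary case yields the whole theorem.

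Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent observations with density $p$ relative to a $\sigma$-finite measure $\mu$ on $X$. We write $P_p$ and $M_p$ for probability and expectation. Fix a weight $0<r(x)<\infty$. All densities considered belong to the real Hilbert space $L_2(r)$, with

$$(\varphi,\psi)=\int\varphi\psi\,r\,d\mu .$$

An estimate is a measurable function of the sample with values in $L_2(r)$. The size $\rho(Z)$ of a random error $Z\ge0$ means either $(M_pZ^2)^{1/2}$ or the quantile

$$Q_\delta(Z)=\inf\{t:\ P_p(Z\le t)\ge1-\delta\},$$

for any fixed $0<\delta<1$. Markov's inequality gives $Q_\delta(Z)^2\le M_pZ^2/\delta$, so upper bounds need only be proved in mean square.

Let $g(y)>0$ decrease to zero as $y\to\infty$. As in ⁽¹⁾, the inverse $\Gamma$ of $y/g(y)$ is supposed to be defined for all large arguments; continuity of $g$ suffices. Throughout, $\gamma=\Gamma(N)$, so that

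$$g(\gamma)=\gamma/N,\qquad \gamma\to\infty\quad(N\to\infty).\tag{1}$$

The letters $A,B,C,H,a,b,c,h,l$ denote positive constants. Hypotheses involving $n$ are imposed for all $n\ge1$. The symbol $\Omega$ denotes a lower bound, up to a positive constant factor, for all large $N$.

Take a subspace $E_n$ with orthonormal basis $\varphi_{1n},\dots,\varphi_{nn}$, and let $\pi_n$ be the projection of $p$ on it. The projection estimate is

$$\pi^*_{nN}=\sum_{k=1}^n a_k^*\varphi_{kn},\qquad a_k^*=\frac1N\sum_{i=1}^N\varphi_{kn}(\xi^{(i)})\,r(\xi^{(i)}).$$

Put $V=\|\pi^*_{nN}-\pi_n\|^2$ and $S_n=\int\sum_k\varphi_{kn}^2r^2p\,d\mu$. Each $a_k^*$ is an average of independent terms with mean $(\varphi_{kn},p)$. Orthogonality and addition of variances therefore give

$$\|\pi^*_{nN}-p\|^2=\|\pi_n-p\|^2+V,\qquad M_pV=\frac{S_n-\|\pi_n\|^2}{N}.\tag{2}$$

**Theorem 1a.** *Suppose that $\|\pi_n-p\|^2\le Bg(Cn)$ and $S_n\le Hn$. Then, for $n=\lceil\gamma/C\rceil$,*

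$$\rho(\|\pi^*_{nN}-p\|)=O\big(\sqrt{\Gamma(N)/N}\big),$$

*uniformly over the densities satisfying these inequalities.*

**Theorem 1b.** *Suppose that $\|\pi_n-p\|^2\ge bg(cn)$ and $S_n\ge hn$. When $\rho=Q_\delta$, suppose also that $Q_\delta(V)\ge l\,M_pV$ for all $n,N$. Then*

$$\inf_n\rho(\|\pi^*_{nN}-p\|)=\Omega\big(\sqrt{\Gamma(N)/N}\big).$$

For these two statements we follow ⁽¹⁾. If $n=\lceil\gamma/C\rceil$, then by (1) and (2) the mean-square error is at most $(B\gamma+Hn)/N$. This proves Theorem 1a.

For Theorem 1b, note that every $n$ satisfies either $cn\le\gamma$, whence $g(cn)\ge\gamma/N$, or $n>\gamma/c$. In both cases

$$M_p\|\pi^*_{nN}-p\|^2\ge\frac{\min(b,h/c)\,\gamma-\|p\|^2}{N},$$

and $\gamma\to\infty$. The squared quantile of the error equals $\|\pi_n-p\|^2+Q_\delta(V)$, which is at least $\min(1,l)$ times the mean-square error. ∎

We turn to arbitrary estimates and a class of densities $\Pi\subset L_2(r)$. Its width is

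$$d_n(\Pi)=\inf_{E_n}\,\sup_{p\in\Pi}\|p-\pi_n\|.$$

Its inner radius $r_n(\Pi)$ is the supremum of the radii of the $n$-dimensional balls contained in $\Pi$. The centres and planes of these balls are arbitrary.

**Theorem 2a.** *Suppose that $p(x)r(x)\le A$ for all $p\in\Pi$ and $x\in X$, and that*

$$d_n(\Pi)^2\le Bg(Cn).\tag{3a}$$

*Then, for suitable subspaces $E_n$ and $n=\lceil\gamma/C\rceil$,*

$$\sup_{p\in\Pi}\rho(\|\pi^*_{nN}-p\|)=O\big(\sqrt{\Gamma(N)/N}\big).$$

**Theorem 2b.** *Suppose that $p(x)r(x)\ge a$ for all $p\in\Pi$ and $x\in X$, and that*

$$r_n(\Pi)^2\ge bg(cn).\tag{3b}$$

*Then, with the infimum taken over all estimates based on $N$ observations,*

$$\inf_{\pi^*}\,\sup_{p\in\Pi}\rho(\|\pi^*-p\|)=\Omega\big(\sqrt{\Gamma(N)/N}\big).$$

The English translation of ⁽¹⁾ omits the squares in (3a) and (3b), as well as the factor $r$ in the scalar product. The unsquared form of (3a) implies ours with another constant. With the unsquared form of (3b), Theorem 2b would be false, as an example below shows.

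**Proof of Theorem 2a.** Choose $E_n$ so that $\|p-\pi_n\|^2\le2Bg(Cn)$ on $\Pi$. Since $pr\le A$, we have $S_n\le An$, and Theorem 1a applies. ∎

**Proof of Theorem 2b.** Let $K\subset\Pi$ be an $n$-dimensional ball with centre $q$ and radius $s$. Fix an estimate $\pi^*$ and a number $t>0$. For $p\in K$, let $T_p$ be the event $\|\pi^*-p\|\le t$.

Whatever the sample, the points of $K$ within distance $t$ of $\pi^*$ lie in an $n$-dimensional ball of radius $t$. They therefore fill at most the fraction $(t/s)^n$ of the volume of $K$. By Fubini's theorem, the average of $P_q(T_p)$ over $p\in K$ is at most $(t/s)^n$. Hence some $p\in K$ satisfies

$$P_q(T_p)\le(t/s)^n.\tag{4}$$

Both $p$ and $q$ integrate to one, and $1/q\le r/a$, so

$$\int\frac{p^2}{q}\,d\mu=1+\int\frac{(p-q)^2}{q}\,d\mu\le1+\frac{s^2}{a}.\tag{5}$$

The Cauchy–Schwarz inequality and independence now give

$$P_p(T_p)^2=\Big(M_q\Big[\mathbf 1_{T_p}\prod_{i=1}^N\frac{p(\xi^{(i)})}{q(\xi^{(i)})}\Big]\Big)^2\le P_q(T_p)\Big(\int\frac{p^2}{q}\,d\mu\Big)^N\le\Big(\frac ts\Big)^n e^{Ns^2/a}.\tag{6}$$

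It remains to choose the parameters. For $N$ so large that $\gamma\ge c$, take

$$n=\lfloor\gamma/c\rfloor,\qquad s^2=\min\Big(a,\frac{bc}2\Big)\frac nN,\qquad t=\frac{s}{4e}.$$

The ball $K$ exists, because $r_n(\Pi)^2\ge bg(\gamma)=b\gamma/N>s^2$. Since $Ns^2/a\le n$, inequality (6) becomes

$$P_p\{\|\pi^*-p\|\le t\}\le2^{-n}.\tag{7}$$

Thus the mean-square error at $p$ is at least $t^2/2$, and the quantile $Q_\delta$ is at least $t$ once $2^{-n}<1-\delta$. Finally $n\ge\gamma/(2c)$, so $t^2=\Omega(\gamma/N)$. ∎

The proof used the condition $pr\ge a$ only at the centre of $K$. Also, (7) says more than the theorem requires: at a suitable density, depending on $N$ and on the estimate, the error exceeds a fixed multiple of $\sqrt{\Gamma(N)/N}$ with probability tending to one.

Let us compare this with the other proofs known to me.

- The outline in ⁽¹⁾ differentiates $M_p\pi^*$ in $p$ and applies the Cramér–Rao inequality. One must then relate the divergence of this vector field to the bias. The van Trees inequality ⁽⁵⁾ does so through a smooth prior and integration by parts. Both bound a mean square, and quantiles need a further argument.
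- Assouad's method (see ⁽⁶⁾, Chapter 2) inscribes a cube, splits the loss into coordinates, bounds the error of a two-point test for each, and estimates the affinity of product measures. It too needs a further argument for quantiles.
- The entropy method of Ibragimov and Khas'minskii ⁽⁷⁾ (for a recent version see ⁽⁸⁾, Lemma 6) has five steps. It constructs a separated set, converts the estimate into a test, applies Fano's inequality, bounds mutual information by Kullback divergences, and bounds these by the integral in (5). Duchi and Wainwright ⁽⁹⁾ replace the first two steps by a ratio of volumes, and retain the other three.

The volume ratio in (4) is the one used in ⁽⁹⁾, and the single line (6) replaces those three remaining steps.

Inequality (6) is not a new general principle. Chen, Guntuboyina and Zhang ⁽²⁾ combine the prior mass of small balls with $\chi^2$-informativity. Esposito, Vandenbroucque and Gastpar ⁽³⁾ use Hölder's inequality to obtain a bound in terms of Sibson's information, and (6) can be recovered from its case of order two; see also ⁽⁴⁾, Remarks 3.9 and 3.11. Venkataramanan and Johnson ⁽¹⁰⁾ obtain exponential bounds like (7) for a class of smooth densities, using a separated set and the same second moment. I have not found the theorem of ⁽¹⁾ derived in this way.

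Here is the example mentioned above. Take Lebesgue measure on $[0,1]$ and $r=1$, and let $\Pi$ consist of the functions

$$p(x)=1+\sqrt2\sum_{k\ge1}\theta_k\cos\pi kx,\qquad \sum_{k\ge1}k^2\theta_k^2\le\frac1{16}.$$

By the Cauchy–Schwarz inequality, $|p-1|\le\pi/(4\sqrt3)<1/2$. Truncating the series before $k=n$ gives $d_n\le1/(4n)$, and varying $\theta_1,\dots,\theta_n$ gives $r_n\ge1/(4n)$. Theorems 2a and 2b apply with $g(y)=y^{-2}$, so the best error has order $N^{-1/3}$. Without the square, (3b) would hold with $g(y)=1/y$ and would give the impossible lower bound $\Omega(N^{-1/4})$.

We have read the inscribed "sphere" of ⁽¹⁾ as a solid ball, but its surface would suffice. In that case take $q$ on the sphere, and let $K$ be the $(n-1)$-dimensional ball of radius $s$ about $q$ in the tangent plane. Lift each point of $K$ along the normal to the nearer hemisphere. The lifted densities satisfy $\|p-q\|^2\le2s^2$, and projection back to the plane does not increase distances. Hence (6) holds with right side $(t/s)^{n-1}e^{2Ns^2/a}$. For $n\ge2$ and $t=s/(4e^4)$ this is at most $4^{-(n-1)}$, and the conclusion follows as before.

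Finally, ⁽¹⁾ strengthens both theorems to a family $R$ of weights, each satisfying $a\le pr\le A$ on $\Pi$. For any two such weights,

$$a/A\le r'/r\le A/a.$$

The corresponding errors therefore differ by at most the factor $\sqrt{A/a}$ for every sample, and so do their sizes $\rho$. If (3a) and (3b) hold for one weight in $R$, then the projection estimate constructed with that weight, and an arbitrary estimate $\pi^*$, satisfy

$$\sup_{p\in\Pi}\,\sup_{r\in R}\rho(\|\pi^*_{nN}-p\|_r)=O\big(\sqrt{\Gamma(N)/N}\big),$$

$$\sup_{p\in\Pi}\,\inf_{r\in R}\rho(\|\pi^*-p\|_r)=\Omega\big(\sqrt{\Gamma(N)/N}\big).$$

Under the same conditions, the ratio of any two densities in $\Pi$ lies between $a/A$ and $A/a$. The weights $1/p$, $p\in\Pi$, may thus be added to $R$ after a change of constants, so both bounds also hold for the relative error $\big(\int(\pi^*-p)^2p^{-1}d\mu\big)^{1/2}$.
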